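\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{leftmargin=2em,label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Gc}{\mathbb{G}_{\rm c}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Uc}{U_{\rm c}}
\newcommand{\Ec}{E_{\rm c}}
\newcommand{\lc}{\ell_{\rm c}}
\newcommand{\ee}{\eta_{\rm e}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
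\newcommand{\g}{\mathrm{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\diag}{diag}

\title{Controlled Lagrangians for Euler--Poincar\'e Systems with Broken Symmetry:\\
Positive-Definite Matching and Almost Global Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Euler--Poincar\'e equations with advected parameters on a semidirect product $\mathsf{G}\ltimes V$, with controls acting along $V$.
For controlled Lagrangians with an arbitrary constant nondegenerate mass matrix and an arbitrary potential, we give necessary and sufficient conditions for matching, either exactly or up to a gyroscopic or dissipative force.
They contain the sufficient conditions of Contreras and Ohsawa.
We find new, positive-definite solutions of these conditions and use them to turn local stabilization results into almost global ones.
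A quadratic feedback on the base brings a heavy top with any inertia tensor from almost every state to an upright equilibrium, which is the state of rest unless the center of mass lies on a principal axis.
For a bottom-heavy ellipsoidal underwater vehicle, under two inequalities on its inertia that are weaker than the earlier assumption, a quadratic feedback using forces alone makes the unstable steady translation almost globally asymptotically stable and locally exponentially stable.
\end{abstract}

\noindent\textbf{Key words.} Controlled Lagrangians; matching conditions; Euler--Poincar\'e equations; semidirect product; almost global stabilization

\smallskip
\noindent\textbf{AMS subject classifications.} 34H15, 70E17, 70Q05, 93D15, 93D20

\section{Introduction}
\subsection{Motivating Examples}
Consider a heavy top whose pivot sits on a base that can be pushed in any direction, and an underwater vehicle whose thrusters produce forces but no torques.
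Each has six degrees of freedom and three controls.
We want the top to stand upright on a resting base, and the vehicle to cruise along its long axis.

Contreras and Ohsawa~\cite{CO1} treated both problems through a matching theorem for Euler--Poincar\'e equations with advected parameters.
Their work leaves three questions open.
\begin{enumerate}
\item Their matching conditions are sufficient conditions within a particular ansatz. Which other controlled Lagrangians match?
\item Their top is a Lagrange top, and their Lyapunov function uses first integrals that come from its axial symmetry. What can be done for an arbitrary rigid body?
\item Their stabilization results are local, although their simulations show recovery from large deviations. How large can the basin of attraction be made?
\end{enumerate}

The reduced phase space $\R^{6}\times\mathbb{S}^{2}$ of these examples is not contractible, so no smooth feedback makes an equilibrium globally asymptotically stable~\cite{BB}.
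The natural goal is therefore \emph{almost global asymptotic stability}: Lyapunov stability together with attraction of all initial states outside a set of measure zero.

\subsection{Controlled Lagrangians}
The method of controlled Lagrangians~\cite{BLM1} looks for a feedback under which the system is again Lagrangian.
Its Euler--Poincar\'e version is due to Bloch, Leonard, and Marsden~\cite{BLM2}, whose ansatz is the one used in~\cite{CO1}.
Related work treats potential shaping with advected parameters~\cite{CO2}, nonholonomic constraints~\cite{GO}, and actuation along non-Abelian symmetry groups~\cite{Ho1,Ho2}.
In particular, Hochgerner~\cite{Ho2} characterizes matching for Kaluza--Klein metrics on direct products, for a class of feedbacks that keep the unactuated momentum.

Gyroscopic and dissipative forces in the closed loop are a well-established extension of the method~\cite{CBLMW,Ch1,DOR}.
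Chang~\cite{Ch2} showed that gyroscopic forces reduce the kinetic matching equations to their totally symmetric part, and Grillo, Salomone, and Zuccalli~\cite{GSZ} related these equations to the existence of Lyapunov functions.
The proof of our matching theorem adapts this idea to advected parameters and to a nonzero target velocity.
Our map $\Lambda$ is a left-invariant version of the one in the $\lambda$-method of~\cite{AKW}.
The main new ingredients here are the explicit positive-definite solutions and the global analysis of the resulting closed loops.

Almost global results are known for some neighboring problems.
The inverted rigid pendulum of~\cite{CMB} is fully actuated by torques.
The bodies balanced on a quadrotor in~\cite{NBM,SROS} are a spherical pendulum and an axisymmetric body.
For underwater vehicles, Woolsey and Leonard~\cite{WL} obtain a global result using internal rotors in the presence of drag, and Astolfi, Chhabra, and Ortega~\cite{ACO} stabilize selected equilibria of underactuated Kirchhoff equations by the Hamiltonian form of energy shaping.
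We know of no earlier almost global result for an asymmetric top driven through its pivot, or for a bottom-heavy vehicle driven by forces alone.

\subsection{Main Results}
\begin{enumerate}[label=\arabic*.]
\item Theorem~\ref{thm:matching} gives necessary and sufficient matching conditions for every constant nondegenerate mass matrix and every potential, together with a formula for the feedback.
The matching theorem of~\cite{CO1} is a special case (Remark~\ref{rem:CO}).

\item Proposition~\ref{prop:top} gives a positive-definite controlled Lagrangian that reverses gravity for a top with any inertia.
It holds on $\SE(n)$, and more generally on $\mathsf{G}\ltimes V$ with $\mathsf{G}$ compact under the condition~\eqref{eq:normal}.
On $\SE(3)$, exact matching cannot achieve this (Proposition~\ref{prop:nogo}).

\item For every top on $\SE(3)$, almost every closed-loop solution converges to an upright equilibrium (Theorem~\ref{thm:top}).
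If the center of mass is not on a principal axis through the pivot, the upright state of rest is almost globally asymptotically stable.
Otherwise the top may keep a constant spin, which we do not prescribe.

\item For the vehicle, steady translation is almost globally asymptotically stable and locally exponentially stable under the inequalities~\eqref{eq:uwv-hyp} (Theorem~\ref{thm:uwv}).
They hold for every vehicle covered by~\cite{CO1}, whose controller is not almost globally stabilizing (Remark~\ref{rem:uwv}).
\end{enumerate}
As in~\cite{CO1}, all statements concern the reduced phase space; position and heading are not regulated.

\section{Euler--Poincar\'e Equation with Advected Parameters}
Let $\mathsf{S}=\mathsf{G}\ltimes V$ be a finite-dimensional semidirect product.
Its Lie algebra $\fs=\fg\ltimes V$ has the bracket
\[
 [(\xi,v),(\xi',v')]=([\xi,\xi'],\ \xi v'-\xi'v),
\]
where juxtaposition denotes the action of $\fg$ on $V$.
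We regard $\fg$ as a subspace of $\fs$ and $V^{*}$ as its annihilator in $\fs^{*}$, and we set $\ip{\ad^{*}_{\eta}\mu}{\eta'}=\ip{\mu}{[\eta,\eta']}$.

Let $\kappa$ be a representation of $\mathsf{S}$ on a vector space $X$.
The advected parameter $\Gamma$ moves on an orbit $\mathcal{O}\subset X^{*}$, and the phase space is $M=\fs\times\mathcal{O}$.
For a smooth function $W$ on $\mathcal{O}$, define $\K_{W}\colon\mathcal{O}\to\fs^{*}$ by
\[
 \ip{\K_{W}(\Gamma)}{\eta}=dW(\Gamma)\cdot\kappa'(\eta)^{*}\Gamma .
\]
We consider the reduced Lagrangian $\ell(\eta,\Gamma)=\frac12\ip{\G\eta}{\eta}-U(\Gamma)$, where $\G\colon\fs\to\fs^{*}$ is symmetric and positive definite.
With a control $u\in V^{*}$, the equations of motion are~\cite{HMR,CO1}
\begin{equation}\label{eq:EP}
 \G\dot\eta=\ad^{*}_{\eta}\G\eta-\K_{U}(\Gamma)+u,
 \qquad
 \dot\Gamma=\kappa'(\eta)^{*}\Gamma .
\end{equation}
The unactuated part of the inertial term is the quadratic map
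\[
 \T\colon\fs\to\fg^{*},\qquad \T(\eta)=(\ad^{*}_{\eta}\G\eta)|_{\fg}.
\]
For $\SE(3)$ we write $\eta=(\Omega,v)$ and $\G\eta=(\Pi,P)$, so that $\T=\Pi\times\Omega+P\times v$.

\begin{example}[Underwater vehicle~\cite{Le,CO1}]\label{ex:uwv}
Take a neutrally buoyant ellipsoidal vehicle of mass $m$ with body frame $\{\E_{i}\}$, whose center of mass is at $-l\E_{3}$ from the center of buoyancy.
Put $c=ml>0$.
Then $\mathcal{O}=\mathbb{S}^{2}$, $\dot\Gamma=\Gamma\times\Omega$, $U=-c\g\Gamma_{3}$, and
\[
 \Pi=(I_{1}\Omega_{1}+cv_{2},\ I_{2}\Omega_{2}-cv_{1},\ I_{3}\Omega_{3}),
 \qquad
 P=(m_{1}v_{1}-c\Omega_{2},\ m_{2}v_{2}+c\Omega_{1},\ m_{3}v_{3}).
\]
We assume $m_{2}<m_{1}$, in which case translation along $\E_{2}$ is unstable without control~\cite{Le}, and we set
\[
 d=\frac{c^{2}}{m_{1}-m_{2}},\qquad \Delta=I_{1}I_{2}-d(I_{1}-I_{2}).
\]
It is convenient to use $(\Pi,\Omega_{1},\Omega_{2},v_{3})$ as linear coordinates on $\fs$.
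The remaining velocities are given by $I_{3}\Omega_{3}=\Pi_{3}$, $cv_{1}=I_{2}\Omega_{2}-\Pi_{2}$, and $cv_{2}=\Pi_{1}-I_{1}\Omega_{1}$.
We have $\ip{\K_{U}}{\eta}=c\g(\Gamma_{2}\Omega_{1}-\Gamma_{1}\Omega_{2})$, and the unactuated equations are
\begin{equation}\label{eq:uwv}
 \dot\Pi=\T+c\g(-\Gamma_{2},\Gamma_{1},0),
\end{equation}
where
\begin{equation}\label{eq:T-uwv}
\begin{aligned}
 \T_{1}&=(\Pi_{2}-I_{3}\Omega_{2})\Omega_{3}+\bigl((m_{2}-m_{3})v_{2}+c\Omega_{1}\bigr)v_{3},\\
 \T_{2}&=(I_{3}\Omega_{1}-\Pi_{1})\Omega_{3}+\bigl((m_{3}-m_{1})v_{1}+c\Omega_{2}\bigr)v_{3},\\
 \T_{3}&=(I_{1}-I_{2})\Omega_{1}\Omega_{2}+(m_{1}-m_{2})v_{1}v_{2}\\
 &=\bigl(I_{1}\Omega_{1}\Pi_{2}+I_{2}\Omega_{2}\Pi_{1}-\Pi_{1}\Pi_{2}-\Delta\Omega_{1}\Omega_{2}\bigr)/d .
\end{aligned}
\end{equation}
\end{example}

\begin{example}[Heavy top on a movable base]\label{ex:top}
Let a compact group $\mathsf{G}$ act orthogonally on a Euclidean space $V$, and let $\chi\in V$ be a unit vector.
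Define $\lambda_{\chi}\colon\fg\to V$ by $\lambda_{\chi}\xi=\xi\chi$, and let $\pr$ be the orthogonal projection onto $\fg\chi$.
We assume that $\fg$ has an $\Ad$-invariant inner product for which
\begin{equation}\label{eq:normal}
 \lambda_{\chi}\lambda_{\chi}^{*}=\pr ,
\end{equation}
and we use the inner products to identify $\fs^{*}$ with $\fs$.
Condition~\eqref{eq:normal} holds for $\SO(n)$ acting on $\R^{n}$, with the inner product $-\frac12\operatorname{tr}(\xi\xi')$ and $\lambda_{\chi}^{*}f=f\chi^{T}-\chi f^{T}$.
By Schur's lemma it also holds, after scaling, whenever the stabilizer of $\chi$ acts irreducibly on $\fg\chi$.

Let $\mathcal{O}=\mathsf{G}\chi$ with $\dot\Gamma=-\xi\Gamma$, and let
\[
 \ell(\xi,v,\Gamma)=\tfrac12\ip{\I\xi}{\xi}+\ip{\xi\chi}{v}+\tfrac12\bar m|v|^{2}-\g\ip{\chi}{\Gamma},\qquad \g>0 .
\]
The symmetric operator $\I$ is arbitrary, subject only to positivity of the kinetic energy.
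For $\SE(3)$ we have $\xi\chi=\Omega\times\chi$ and $\lambda_{\chi}^{*}f=\chi\times f$.
This is then the top of~\cite{CO1}, with center of mass at $l\chi$ and the unit of mass chosen so that $ml=1$, after the total weight has been compensated by the force $\bar m\g\Gamma$ as in that paper.

For $\zeta\in\fg$, skew-symmetry of the action gives
\[
 \ip{\T}{\zeta}=\ip{\I\xi}{[\xi,\zeta]}+\ip{v}{[\xi,\zeta]\chi}-\ip{\xi\chi+\bar mv}{\zeta v}
 =\ip{[\I\xi,\xi]}{\zeta}-\ip{\xi v}{\zeta\chi}.
\]
Also $\K_{U}=(\g\lambda_{\chi}^{*}\Gamma,0)$.
With the notation
\[
 \mu=\I\xi,\qquad w=\xi\chi,\qquad f=\dot v+\xi v+\g\Gamma,
\]
the first equation of~\eqref{eq:EP} becomes
\begin{equation}\label{eq:top}
 \dot\mu=[\mu,\xi]-\lambda_{\chi}^{*}f,
 \qquad
 u=(\I^{-1}\dot\mu)\chi+\xi w+\bar m(f-\g\Gamma).
\end{equation}
Thus we may prescribe $f$ as any function of the state and read off $u$ from~\eqref{eq:top}.
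\end{example}

\section{Controlled Lagrangian and Matching}
\subsection{Controlled Lagrangian}
Fix a target velocity $\ee\in\fs$ such that
\begin{equation}\label{eq:steady}
 \T(\ee)=0,\qquad \kappa'(\ee)^{*}\Gamma=0\quad\text{for all }\Gamma\in\mathcal{O}.
\end{equation}
The choice $\ee=0$ is always allowed.
Write $z=\eta-\ee$ and consider
\[
 \lc(z,\Gamma)=\tfrac12\ip{\Gc z}{z}-\Uc(\Gamma),
 \qquad
 \Ec(z,\Gamma)=\tfrac12\ip{\Gc z}{z}+\Uc(\Gamma),
\]
where $\Gc\colon\fs\to\fs^{*}$ is any symmetric isomorphism and $\Uc$ is any smooth function on $\mathcal{O}$.
Given a continuous $F\colon M\to\fs^{*}$, we say that $\lc$ \emph{matches with force $F$} if some feedback $u\colon M\to V^{*}$ turns~\eqref{eq:EP} into
\begin{equation}\label{eq:target}
 \Gc\dot z=\ad^{*}_{z}\Gc z-\K_{\Uc}(\Gamma)+F(z,\Gamma),
 \qquad
 \dot\Gamma=\kappa'(z)^{*}\Gamma .
\end{equation}
Along~\eqref{eq:target} we have $\dot E_{\rm c}=\ip{F}{z}$.
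The force is \emph{dissipative} if $\ip{F}{z}\le0$ on $M$, and \emph{gyroscopic} if $\ip{F}{z}=0$ on $M$.
The matching is \emph{exact} if $F=0$.
Any continuous feedback defines a force through~\eqref{eq:target}.
Hence $\lc$ matches with a dissipative force precisely when some continuous feedback makes $\dot E_{\rm c}\le0$.

\subsection{Matching Condition}
Define the injective linear map
\[
 \Lambda=\Gc^{-1}\G|_{\fg}\colon\fg\to\fs .
\]
Then $\ip{\G\dot z}{\zeta}=\ip{\Gc\dot z}{\Lambda\zeta}$ for $\zeta\in\fg$.
The equations for $\Gamma$ in~\eqref{eq:EP} and~\eqref{eq:target} agree by~\eqref{eq:steady}, and $u$ ranges over the annihilator of $\fg$.
Therefore $\lc$ matches with force $F$ if and only if, on all of $M$,
\begin{equation}\label{eq:match}
 \ip{\ad^{*}_{z}\Gc z-\K_{\Uc}+F}{\Lambda\zeta}=\ip{\T(\ee+z)}{\zeta}-\ip{\K_{U}}{\zeta}
 \qquad\text{for all }\zeta\in\fg .
\end{equation}
Eliminating $F$ leads to the following conditions, required for all $\zeta\in\fg$ and $\Gamma\in\mathcal{O}$:
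\begin{gather}
 \ip{\K_{\Uc}(\Gamma)}{\Lambda\zeta}=\ip{\K_{U}(\Gamma)}{\zeta},\tag{M1}\label{M1}\\
 \ip{\T(\Lambda\zeta)}{\zeta}=0,\tag{M2}\label{M2}\\
 q(\zeta):=\ip{D\T(\ee)\Lambda\zeta}{\zeta}\le0.\tag{M3}\label{M3}
\end{gather}
Since $\T$ is quadratic and $\T(\ee)=0$, the expressions in~\eqref{M2} and~\eqref{M3} are the cubic and quadratic parts of $\ip{\T(\ee+\Lambda\zeta)}{\zeta}$.

To write down the feedback, choose a complement $\mathcal{Y}$ of $\Lambda\fg$ in $\fs$ and a positive-semidefinite symmetric bilinear form $\N$ on $\mathcal{Y}$.
Decompose $z=\Lambda\zeta+y$ with $y\in\mathcal{Y}$.
Define $\Phi(z)\in\fs^{*}$ by
\begin{equation}\label{eq:Phi}
 \ip{\Phi(z)}{\Lambda\zeta'+y'}=\ip{\T(\eta)}{\zeta'}-\ip{D\T(\eta-\tfrac12y)y'}{\zeta}-\N(y,y')
\end{equation}
for $\zeta'\in\fg$ and $y'\in\mathcal{Y}$.
This is a polynomial of degree at most two in $z$.

\begin{theorem}[Matching]\label{thm:matching}
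Let $\ee$ satisfy~\eqref{eq:steady}, let $\Gc$ be a symmetric isomorphism, and let $\Uc$ be smooth.
\begin{enumerate}
\item $\lc$ matches with a dissipative force if and only if~\eqref{M1}--\eqref{M3} hold.
\item $\lc$ matches with a gyroscopic force if and only if~\eqref{M1} and~\eqref{M2} hold and $q=0$.
\item $\lc$ matches exactly if and only if~\eqref{M1} holds and
\begin{equation}\label{eq:exact}
 \ip{\Gc z}{[z,\Lambda\zeta]}=\ip{\T(\ee+z)}{\zeta}\qquad\text{for all }z\in\fs,\ \zeta\in\fg .
\end{equation}
\end{enumerate}
Under~\eqref{M1}--\eqref{M3}, the feedback
\begin{equation}\label{eq:u}
 u=\G\Gc^{-1}\bigl(\Phi(z)-\K_{\Uc}\bigr)-\ad^{*}_{\eta}\G\eta+\K_{U}
\end{equation}
takes values in $V^{*}$, and its closed loop satisfies
\begin{equation}\label{eq:closed}
 \Gc\dot z=\Phi(z)-\K_{\Uc},\qquad \dot E_{\rm c}=q(\zeta)-\N(y,y).
\end{equation}
\end{theorem}

\begin{proof}
Suppose that~\eqref{eq:match} holds with a dissipative $F$.
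Then $t\ip{F(tz,\Gamma)}{z}\le0$ for all real $t$, so $F(0,\Gamma)=0$ by continuity.
Setting $z=0$ in~\eqref{eq:match} gives~\eqref{M1}.
Now set $z=t\Lambda\zeta$ and multiply~\eqref{eq:match} by $t$.
Since $\ip{\ad^{*}_{z}\Gc z}{z}=0$, we obtain
\[
 \ip{F}{z}=t^{2}q(\zeta)+t^{3}\ip{\T(\Lambda\zeta)}{\zeta}.
\]
This is nonpositive for all real $t$ only if~\eqref{M2} and~\eqref{M3} hold.
If $F$ is gyroscopic, it also gives $q=0$.

Conversely, assume~\eqref{M1}--\eqref{M3} and put $F=\Phi(z)-\ad^{*}_{z}\Gc z$.
Condition~\eqref{M1} and formula~\eqref{eq:Phi} with $y'=0$ give~\eqref{eq:match}, and the corresponding control is~\eqref{eq:u}.
Because $\T$ is quadratic, $D\T(\eta-\frac12y)y=\T(\eta)-\T(\eta-y)$.
Hence
\[
 \ip{F}{z}=\ip{\Phi(z)}{z}=\ip{\T(\ee+\Lambda\zeta)}{\zeta}-\N(y,y)=q(\zeta)-\N(y,y).
\]
This proves (i) and~\eqref{eq:closed}, and taking $\N=0$ proves (ii).
For (iii), put $F=0$ in~\eqref{eq:match} and separate the terms that depend on $z$ from those that depend on $\Gamma$.
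\end{proof}

\begin{remark}\label{rem:CO}
In~\cite[\S4]{CO1}, $\ee=0$ and $\Uc=U$.
The conditions (MC1) and (MC2) there give $\ip{\Gc\eta}{\eta}=\ip{\G\eta}{\eta}+\ip{Sv}{v}$ for a symmetric $S\colon V\to V^{*}$.
Then $\Lambda\zeta=\zeta$, and~\eqref{eq:exact} reduces to $\ip{Sv}{\zeta v}=0$, which is their (MC3).
Thus part (iii) recovers their theorem for nondegenerate $\Gc$ and shows that (MC3) is necessary for exactness in that family.
Part (ii) shows that (MC3) can be dropped if a gyroscopic force is allowed, since $\ip{\T(\zeta)}{\zeta}=0$ and $D\T(0)=0$.
In the solutions below, $\Lambda$ is not the inclusion.
\end{remark}

\section{Stability Analysis}
We now solve the matching conditions with $\Gc$ positive definite, so that the target is the unique global minimum of $\Ec$.
The energy itself is then a proper Lyapunov function, and no Casimir is needed.

\subsection{Heavy Top on a Movable Base}
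The idea is to shift the velocity of the base by a term built from the angular momentum $\mu$.
For gains $\theta,k>0$ and $\nu\ge0$, set
\[
 p=v+(1+\theta)\mu\chi,\qquad b=-\nu(w+kp),
\]
and use the feedback determined through~\eqref{eq:top} by
\begin{equation}\label{eq:f}
 f=r-\frac{1+\theta}{\theta}\pr r,\qquad r=\g\Gamma-(1+\theta)\mu w+b .
\end{equation}
The resulting $u$ is a polynomial of degree at most two in the state.

\begin{proposition}[Reversal of gravity]\label{prop:top}
In Example~\ref{ex:top}, for any $\I$ and any $\theta,k>0$, the controlled Lagrangian
\[
 \lc=\frac{\theta}{2}\ip{\I\xi}{\xi}+\frac{k}{2}|p|^{2}+\g\ip{\chi}{\Gamma}
\]
has positive-definite kinetic energy, has $\Uc=-U$, and satisfies~\eqref{M1}--\eqref{M3} with $\ee=0$.
Under the feedback~\eqref{eq:f},
\begin{equation}\label{eq:top-closed}
 \theta\dot\mu=\theta[\mu,\xi]+\lambda_{\chi}^{*}r,
 \qquad
 \dot p=-\xi p+b,
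 \qquad
 \dot E_{\rm c}=-\nu|w+kp|^{2}.
\end{equation}
In particular, the upright state of rest $(\xi,v,\Gamma)=(0,0,\chi)$ is stable.
\end{proposition}

\begin{proof}
The map $(\xi,v)\mapsto(\xi,p)$ is invertible, so the kinetic energy is positive definite.
From~\eqref{eq:f} we have $\theta\pr f=-\pr r$ and $f-(1+\theta)\pr f=r$.
Since $\lambda_{\chi}^{*}=\lambda_{\chi}^{*}\pr$, the first identity and~\eqref{eq:top} give the equation for $\mu$.
By~\eqref{eq:top} and~\eqref{eq:normal},
\[
 \dot\mu\chi+\xi\mu\chi=[\mu,\xi]\chi+\xi\mu\chi-\pr f=\mu w-\pr f .
\]
Therefore $\dot p+\xi p=f-\g\Gamma+(1+\theta)(\mu w-\pr f)=b$.
Finally, $\ip{\mu w}{w}=0$ and $\frac{d}{dt}\ip{\chi}{\Gamma}=\ip{w}{\Gamma}$, so
\[
 \dot E_{\rm c}=\ip{r}{w}+k\ip{p}{b}-\g\ip{w}{\Gamma}=\ip{b}{w+kp}=-\nu|w+kp|^{2}.
\]
The matching conditions now follow from Theorem~\ref{thm:matching}(i).
The point $(0,0,\chi)$ is the unique minimum of the proper function $\Ec$, so it is a stable equilibrium.
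\end{proof}

For $\nu=0$ the force in this matching is gyroscopic.
The next result, proved in Appendix~\ref{app:nogo}, shows that some force is unavoidable.

\begin{proposition}\label{prop:nogo}
For a top on $\SE(3)$ and $\ee=0$, there is no exact matching in which $\Gc$ is positive definite and $\Uc$ has a local minimum at $\chi$.
\end{proposition}

\subsection{Underwater Vehicle}\label{ssec:uwv}
In Example~\ref{ex:uwv}, let $\ee=(0,v_{0}\E_{2})$ with $v_{0}\neq0$.
It satisfies~\eqref{eq:steady}.
We assume
\begin{equation}\label{eq:uwv-hyp}
 m_{2}<m_{1},\qquad m_{2}-\frac{c^{2}}{I_{1}}<m_{1}-\frac{c^{2}}{I_{2}},
\end{equation}
or equivalently $d>0$ and $\Delta>0$.
For a symmetric positive-definite $3\times3$ matrix $\Sigma$, put
\[
 \pi=\Pi-cv_{0}\E_{1}=(\G z)|_{\fg},\qquad \zeta=\Sigma\pi,\qquad
 y=(\Omega_{1}-\zeta_{1},\ \Omega_{2}-\zeta_{2},\ v_{3}).
\]
Then $(\pi,y)$ are linear coordinates for $z$, and we take
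\begin{equation}\label{eq:lc-uwv}
 \lc=\tfrac12\pi\cdot\Sigma\pi+\tfrac12|y|^{2}-U(\Gamma).
\end{equation}
Under $\Gc$, the vector with coordinates $(\Sigma^{-1}\zeta,0)$ pairs with any $z'=(\pi',y')$ to give $\zeta\cdot\pi'=\ip{\G\zeta}{z'}$.
This vector is therefore $\Lambda\zeta$.
We take $\mathcal{Y}=\{\pi=0\}$, so that $\zeta$ and $y$ have the same meaning as in Theorem~\ref{thm:matching}.
The choice of $\Sigma$ depends on the moments of inertia.

\smallskip
\noindent\emph{Case A: $I_{1}>I_{2}$ or $I_{2}-I_{1}\ge4d$.}
Choose $x\in(0,I_{2})$ with
\begin{equation}\label{eq:x}
 (I_{1}+x)(I_{2}-x)=\Delta,\qquad\text{that is,}\qquad x^{2}=(I_{1}-I_{2})(d-x).
\end{equation}
To see that $x$ exists, let $h(x)=(I_{1}+x)(I_{2}-x)-\Delta$.
If $I_{1}>I_{2}$, then $h(0)>0>h(I_{2})$.
If $I_{2}-I_{1}\ge4d$, then $h(0)<0\le h((I_{2}-I_{1})/2)$.
Set
\[
 \Sigma^{-1}=\diag(I_{1}+x,\ I_{2}-x,\ xI_{3}/d).
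\]

\noindent\emph{Case B: $0\le I_{2}-I_{1}<4d$.}
Choose $\sigma>0$ so small that $I_{2}-\sigma\Delta$ and $n=1-(I_{1}+I_{2})\sigma+\Delta\sigma^{2}$ are positive.
Set
\[
 \pi\cdot\Sigma\pi=\sigma(\pi_{1}^{2}+\pi_{2}^{2})+\frac{n}{I_{2}-\sigma\Delta}(\pi_{2}-a\pi_{3})^{2},
 \qquad
 a=\operatorname{sgn}(v_{0})\sqrt{\frac{d}{nI_{3}}}.
\]

\begin{proposition}[Stabilization of the underwater vehicle]\label{prop:uwv}
Under~\eqref{eq:uwv-hyp}, the controlled Lagrangian~\eqref{eq:lc-uwv} with the above $\Sigma$ satisfies~\eqref{M1}--\eqref{M3}.
The feedback~\eqref{eq:u} makes $(\Omega,v,\Gamma)=(0,v_{0}\E_{2},\E_{3})$ stable.
\end{proposition}

\begin{proof}
The pairing with $\K_{U}$ involves only the components $\Omega_{1},\Omega_{2}$, and these agree for $\Lambda\zeta$ and $\zeta$.
This gives~\eqref{M1}.
On $\{y=0\}$, formula~\eqref{eq:T-uwv} gives
\begin{equation}\label{eq:power}
 \ip{\T(\ee+\Lambda\zeta)}{\zeta}=\Omega_{1}Q_{1}+\Pi_{1}Q_{2},
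\end{equation}
where
\[
 Q_{1}=\Pi_{2}\Omega_{3}+\frac{\zeta_{3}}{d}(I_{1}\Pi_{2}-\Delta\Omega_{2}),
 \qquad
 Q_{2}=-\Omega_{2}\Omega_{3}+\frac{\zeta_{3}}{d}(I_{2}\Omega_{2}-\Pi_{2}).
\]

In Case A, on $\{y=0\}$ we have
\begin{equation}\label{eq:caseA}
 \Pi_{1}=cv_{0}+(I_{1}+x)\Omega_{1},\qquad \Pi_{2}=(I_{2}-x)\Omega_{2},\qquad \zeta_{3}=\frac{d}{x}\,\Omega_{3}.
\end{equation}
By~\eqref{eq:x}, $Q_{1}=Q_{2}=0$.
Hence~\eqref{M2} holds and $q=0$.

In Case B, the last two rows of $\zeta=\Sigma\pi$, with $\zeta_{2}=\Omega_{2}$, give
\begin{equation}\label{eq:caseB}
 \zeta_{3}=a(\sigma\Pi_{2}-\Omega_{2}),
 \qquad
 \Omega_{3}=\frac{a}{d}\bigl((1-\sigma I_{1})\Pi_{2}-(I_{2}-\sigma\Delta)\Omega_{2}\bigr).
\end{equation}
Substitution yields $Q_{1}=(a/d)Q$ and $Q_{2}=-\sigma Q_{1}$, where
\[
 Q=\Pi_{2}^{2}-(I_{1}+I_{2})\Pi_{2}\Omega_{2}+\Delta\Omega_{2}^{2}.
\]
Since $\Omega_{1}=\sigma(\Pi_{1}-cv_{0})$, the right-hand side of~\eqref{eq:power} equals $-(\sigma cv_{0}a/d)Q$.
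It has no cubic part, so~\eqref{M2} holds and $q=-(\sigma cv_{0}a/d)Q$.
The discriminant of $Q$ is $(I_{2}-I_{1})(I_{2}-I_{1}-4d)\le0$.
Thus $Q\ge0$, and~\eqref{M3} follows from $v_{0}a>0$.

In both cases the target is the unique minimum of $\Ec$, and~\eqref{eq:closed} gives stability.
\end{proof}

\section{Asymptotic Stabilization}
\subsection{Almost Global Convergence under Dissipative Control}
We use the following combination of LaSalle's principle with the center-stable manifold theorem.
The covering argument for non-isolated equilibria is known from the study of gradient methods~\cite{PP}.

\begin{lemma}\label{lem:global}
Consider a smooth vector field on a manifold, and a smooth function $E$ with compact sublevel sets and $\dot E\le0$.
Let $\Z$ be the union of the bounded solutions, defined for all $t\in\R$, along which $\dot E=0$.
Then every solution exists for all $t\ge0$ and approaches $\Z$.

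Suppose further that $\Z$ consists of equilibria, finitely many on each level set of $E$.
Then every solution converges to a point of $\Z$.
If the linearization at each point of a subset $\Z_{-}\subset\Z$ has an eigenvalue with positive real part, then the initial states whose limit lies in $\Z_{-}$ form a null set.
\end{lemma}

\begin{proof}
Each forward orbit stays in a compact set.
Its $\omega$-limit set is compact, connected, and invariant, and $E$ is constant on it.
Hence it lies in $\Z$, and under the finiteness assumption it is a single point.

The time-one map $\varphi$ is a local diffeomorphism.
For $e\in\Z_{-}$, the derivative $D\varphi(e)$ has an eigenvalue of modulus greater than one.
By the center-stable manifold theorem~\cite[Theorem~III.7]{Sh}, there are an open neighborhood $B_{e}$ of $e$ and a $C^{1}$ submanifold $W_{e}$ of positive codimension that contains every point whose forward $\varphi$-orbit stays in $B_{e}$.
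Countably many of these neighborhoods $B_{e_{i}}$ cover $\Z_{-}$.
A solution converging to a point of $\Z_{-}$ eventually stays in one of them.
It therefore starts in the null set $\bigcup_{i}\bigcup_{j\ge0}\varphi^{-j}(W_{e_{i}})$.
\end{proof}

We apply the lemma with $E=\Ec$.
The sets $\Z$ and the linearizations are analyzed in Appendix~\ref{app:inv}.

\subsection{Asymptotic Stabilization of the Heavy Top}
\begin{theorem}\label{thm:top}
In Example~\ref{ex:top}, apply the feedback~\eqref{eq:f} with any $\theta,k,\nu>0$.
Every solution exists for all $t\ge0$, satisfies $p\to0$ and $\xi\chi\to0$, and has $\Gamma$ approaching the critical set of $U$.
For $\mathsf{S}=\SE(3)$, every solution converges to an equilibrium, and the following hold.
\begin{enumerate}
\item If $\chi$ is not an eigenvector of $\I$, then $(\Omega,v,\Gamma)=(0,0,\chi)$ is almost globally asymptotically stable.
\item If $\chi$ is an eigenvector of $\I$, then almost every solution converges to $(s\chi,0,\chi)$ for some $s\in\R$ depending on the solution.
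\item For a Lagrange top and each $s\in\R$, almost every solution in the invariant manifold $\{\Omega\cdot\chi=s\}$ converges to $(s\chi,0,\chi)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statement for general $\mathsf{G}$ follows from Proposition~\ref{prop:top} and Lemmas~\ref{lem:global} and~\ref{lem:Z-top}.
For $\SE(3)$, Lemma~\ref{lem:Z-top} shows that $\Z$ consists of the equilibria $(s\chi,0,\pm\chi)$, where $s=0$ unless $\chi$ is an eigenvector.
At most four of them lie on each level set of $\Ec$.
By Lemma~\ref{lem:hanging}, those with $\Gamma=-\chi$ may be taken as $\Z_{-}$.
Lemma~\ref{lem:global} gives (ii), and together with the stability in Proposition~\ref{prop:top} it gives (i).

For a Lagrange top, \eqref{eq:top} shows that $\Omega\cdot\chi$ is conserved.
Eigenvectors of the linearization with nonzero eigenvalue are therefore tangent to its level sets.
Applying Lemma~\ref{lem:global} on each level set gives (iii).
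\end{proof}

\subsection{Asymptotic Stabilization of the Underwater Vehicle}
\begin{theorem}\label{thm:uwv}
Suppose that the vehicle of Example~\ref{ex:uwv} satisfies~\eqref{eq:uwv-hyp}, and let $v_{0}\ne0$.
Apply the feedback~\eqref{eq:u} for the controlled Lagrangian of Section~\ref{ssec:uwv}, with any positive-definite $\N$.
Then $(0,v_{0}\E_{2},\E_{3})$ is almost globally asymptotically stable and locally exponentially stable.
Moreover, $(\Omega,v)\to(0,v_{0}\E_{2})$ from every initial state.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:Z-uwv}, $\Z$ consists of the two hyperbolic equilibria $e_{\pm}=(0,v_{0}\E_{2},\pm\E_{3})$.
The quadratic part of $\Ec$ at its critical point $e_{\pm}$ is
\begin{equation}\label{eq:E2}
 E_{\pm}=\tfrac12\ip{\Gc z}{z}\pm\tfrac12c\g(\Gamma_{1}^{2}+\Gamma_{2}^{2}).
\end{equation}
By~\eqref{eq:closed}, it does not increase along the linearized flow.
As $E_{+}$ is positive definite, the linearization at $e_{+}$ has no eigenvalue with positive real part.
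By hyperbolicity, $e_{+}$ is exponentially stable.
A linearized solution at $e_{-}$ that starts with $E_{-}<0$ cannot tend to zero.
By hyperbolicity again, the linearization at $e_{-}$ has an eigenvalue with positive real part.
Now apply Lemma~\ref{lem:global} with $\Z_{-}=\{e_{-}\}$.
\end{proof}

\begin{remark}\label{rem:uwv}
The local result of~\cite{CO1} requires $m_{2}<\min\{m_{3},\,m_{1}-c^{2}/I_{2}\}$.
This implies~\eqref{eq:uwv-hyp}, which puts no restriction on $m_{3}$.
The Lyapunov function used there is even in $(\Omega,v)$, so the reverse motion $(0,-v_{0}\E_{2},\E_{3})$ is also stable for that closed loop.
An open set of initial states then misses the target.
\end{remark}

\subsection{Swinging Up the Lagrange Top and the Spherical Pendulum}
For a Lagrange top with transverse moment of inertia $I_{1}$, we have $p=v+(1+\theta)I_{1}w$.
Put $\varrho=1/((1+\theta)I_{1})$.
Then $\varrho p=\varrho v+w$ is the controlled momentum of~\cite{CO1}, and $\varrho b$ is the dissipative control of~\cite[\S6.2]{CO1}, with gain matrix $-\varrho\nu k$ times the identity and with their constant $c$ equal to $\theta(1+\varrho/k)$.
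The two closed loops thus coincide.
Theorem~\ref{thm:top}(iii) shows that this controller rights the Lagrange top from almost every state.
On the level set $\Omega\cdot\chi=0$, the axial moment of inertia drops out and the equations are those of the spherical pendulum.
Hence the swing-up observed numerically in~\cite[\S6.4]{CO1} takes place from almost every initial state.

\appendix
\section{Lemmas on Invariant Sets and Linearizations}\label{app:inv}
In this appendix $\Z$ is the set of Lemma~\ref{lem:global} for $E=\Ec$.

\begin{lemma}\label{lem:Z-top}
In the setting of Theorem~\ref{thm:top}, we have $p=0$, $w=0$, and $\lambda_{\chi}^{*}\Gamma=0$ on $\Z$.
For $\SE(3)$, $\Z$ consists of the equilibria $(s\chi,0,\pm\chi)$ with $s\,\I\chi\times\chi=0$.
\end{lemma}

\begin{proof}
Along a solution in $\Z$ we have $w=-kp$ and $b=0$.
Let $R(t)\in\mathsf{G}$ solve $\dot R=R\xi$.
Then $R\Gamma$ is constant, and so is $Rp$ by~\eqref{eq:top-closed}.
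The bounded vector $R\chi$ has the constant derivative $Rw=-kRp$.
Hence $p=w=0$, the vector $R\chi$ is constant, and $r=\g\Gamma$.
It follows that
\[
 \theta\frac{d}{dt}\Ad_{R}\mu=\g\Ad_{R}\lambda_{\chi}^{*}\Gamma=\g\lambda_{R\chi}^{*}(R\Gamma)
\]
is constant.
Since $\Ad_{R}\mu$ is bounded, this constant vanishes.
Thus $\lambda_{\chi}^{*}\Gamma=0$, which says that $\Gamma$ is critical for $U$, and $\dot\mu=[\mu,\xi]$.

For $\SE(3)$ we obtain $\Gamma=\pm\chi$ and $\Omega=s(t)\chi$, with $\dot s\,\I\chi=s^{2}\,\I\chi\times\chi$.
The two sides are orthogonal, so both vanish.
Then $\mu\times\chi=0$, and $p=0$ gives $v=0$.
Conversely, these points are equilibria by~\eqref{eq:top-closed}.
\end{proof}

\begin{lemma}\label{lem:hanging}
For $\SE(3)$, the linearization at each equilibrium $(s\chi,0,-\chi)$ of Lemma~\ref{lem:Z-top} has an eigenvalue with positive real part.
\end{lemma}

\begin{proof}
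The first equation of~\eqref{eq:top-closed} reads
\begin{equation}\label{eq:mu3}
 \theta\dot\mu=\theta\mu\times\Omega+(1+\theta)(\mu\cdot\chi)w+\chi\times(\g\Gamma+b).
\end{equation}
On the plane $\chi^{\perp}$, let $J=\chi\times(\,\cdot\,)$ and $\mathcal{M}=\theta(\lambda_{\chi}\I^{-1}\lambda_{\chi}^{*})^{-1}$.
The operator $\mathcal{M}$ is symmetric and positive definite.
Put $I_{\chi}=\chi\cdot\I\chi$ and $\mathcal{D}=d/dt+sJ$.
In this proof, $\gamma$, $p$, and $b$ denote the components of $\Gamma$, $p$, and $b$ in $\chi^{\perp}$.
The linearization induces the closed system
\begin{equation}\label{eq:lin}
 \mathcal{D}\gamma=w,\qquad
 \mathcal{D}(\mathcal{M}w)=-I_{\chi}sJw+\g\gamma+b,\qquad
 \mathcal{D}p=b=-\nu(w+kp).
\end{equation}
The first and third equations are immediate.
If $s=0$, the second follows by applying $\lambda_{\chi}\I^{-1}$ to the linearization of~\eqref{eq:mu3}.
If $\chi$ is an eigenvector, then $\mathcal{M}w=-\theta J\mu_{\perp}$ with $\mu_{\perp}=\pr\mu$, and~\eqref{eq:mu3} linearizes to $\theta\mathcal{D}\mu_{\perp}=I_{\chi}sw+J(\g\gamma+b)$.
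Applying $-J$ again gives the second equation.
Every eigenvalue of~\eqref{eq:lin} is an eigenvalue of the full linearization.

For $s=0$, take $\gamma,w,p$ along an eigenvector of $\mathcal{M}$ with eigenvalue $m_{0}>0$.
There is a nonzero solution proportional to $e^{\alpha t}$ whenever
\[
 m_{0}\alpha^{2}+\frac{\nu\alpha^{2}}{\alpha+\nu k}=\g,
\]
and this equation has a root $\alpha>0$.
By continuity of the spectrum in $s$, it remains to show that~\eqref{eq:lin} has no eigenvalue on the imaginary axis for any real $s$.

Suppose that there is a nonzero solution proportional to $e^{i\omega t}$ with $\omega\in\R$.
In a unitary basis where $J=\diag(i,-i)$, the operator $\mathcal{D}$ acts as $\diag(i\omega_{+},i\omega_{-})$ with $\omega_{\pm}=\omega\pm s$.
The first and third equations give
\[
 w_{\pm}=i\omega_{\pm}\gamma_{\pm},\qquad
 p_{\pm}=-\frac{\nu w_{\pm}}{\nu k+i\omega_{\pm}},\qquad
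 b_{\pm}=\frac{\nu\omega_{\pm}^{2}}{\nu k+i\omega_{\pm}}\gamma_{\pm}.
\]
In particular $\gamma\neq0$.
The Hermitian product of the second equation with $\gamma$ gives
\[
 w^{*}\mathcal{M}w+\sum_{\pm}\Bigl(\g\pm I_{\chi}s\omega_{\pm}
 +\frac{\nu\omega_{\pm}^{2}(\nu k-i\omega_{\pm})}{\nu^{2}k^{2}+\omega_{\pm}^{2}}\Bigr)|\gamma_{\pm}|^{2}=0 .
\]
If $|\omega|>|s|$, then $\omega_{+}$ and $\omega_{-}$ are nonzero and have the same sign, so the left-hand side has nonzero imaginary part.
If $|\omega|\le|s|$, then $\pm s\omega_{\pm}=s^{2}\pm s\omega\ge0$, so it has positive real part.
Both cases are impossible.
\end{proof}

\begin{lemma}\label{lem:Z-uwv}
In the setting of Theorem~\ref{thm:uwv}, $\Z$ consists of the two equilibria $e_{\pm}=(0,v_{0}\E_{2},\pm\E_{3})$, and both are hyperbolic.
\end{lemma}

\begin{proof}
The points $e_{\pm}$ are equilibria because $\Phi(0)=0$ and $\K_{U}(\pm\E_{3})=0$.

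Along a solution in $\Z$ we have $y=0$ and $q(\zeta)=0$.
For $y'\in\mathcal{Y}$ it follows that $\ip{\Gc\dot z}{y'}=\ip{\G y'}{\dot\zeta}=0$.
By~\eqref{eq:Phi} and~\eqref{eq:closed}, this means
\[
 \ip{D\T(\eta)y'}{\zeta}+\ip{\K_{U}}{y'}=0 .
\]
Let $y'$ run through the directions of $\Omega_{1}$, $\Omega_{2}$, and $v_{3}$ at fixed $\Pi$.
Using~\eqref{eq:T-uwv}, we obtain
\begin{gather}
 -c\g\Gamma_{2}=I_{3}\Omega_{2}\Omega_{3}+\frac{\zeta_{3}}{d}(I_{1}\Pi_{2}-\Delta\Omega_{2}),\qquad
 c\g\Gamma_{1}=-I_{3}\Omega_{1}\Omega_{3}+\frac{\zeta_{3}}{d}(I_{2}\Pi_{1}-\Delta\Omega_{1}),\notag\\
 \Omega_{1}\bigl((m_{2}-m_{3})v_{2}+c\Omega_{1}\bigr)+\Omega_{2}\bigl((m_{3}-m_{1})v_{1}+c\Omega_{2}\bigr)=0.\label{eq:heave}
\end{gather}
Inserting the first two relations into~\eqref{eq:uwv} gives
\begin{equation}\label{eq:Pi12}
 \dot\Pi_{1}=Q_{1},\qquad
 \dot\Pi_{2}=-\Pi_{1}\Omega_{3}+\frac{\zeta_{3}}{d}(I_{2}\Pi_{1}-\Delta\Omega_{1}).
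\end{equation}
By the proof of Proposition~\ref{prop:uwv}, $q(\zeta)=0$ implies $Q_{1}=0$ in both cases.
Hence $\Pi_{1}$, $\Omega_{1}$, and $v_{2}$ are constant.
We claim that $\Pi_{2}$ is constant and $\Omega_{3}=0$.

\smallskip
\noindent\emph{Case A.}
By~\eqref{eq:caseA}, we have $cv_{1}=x\Omega_{2}$ and $cv_{2}=cv_{0}+x\Omega_{1}$.
Equation~\eqref{eq:Pi12} and $\dot\Pi_{3}=\T_{3}$ become
\begin{equation}\label{eq:lateral}
 \dot\Omega_{2}=\frac{cv_{0}}{x}\,\Omega_{3},\qquad
 \dot\Omega_{3}=\frac{x\beta}{I_{3}d}\,\Omega_{2},\qquad
 \beta=cv_{0}+(2x+I_{1}-I_{2})\Omega_{1},
\end{equation}
with $\beta$ constant.
The first term of~\eqref{eq:heave} is constant, and the second equals $(c^{2}-(m_{1}-m_{3})x)\Omega_{2}^{2}/c$.
So $\Omega_{2}$ is constant if $(m_{1}-m_{3})x\neq c^{2}$.

If $(m_{1}-m_{3})x=c^{2}$, then $m_{2}-m_{3}=c^{2}(d-x)/(xd)$.
By~\eqref{eq:x} we have $x\ne d$ and $(d-x)(x+I_{1}-I_{2})=xd$, so~\eqref{eq:heave} becomes
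\[
 \frac{c(d-x)}{xd}\,\Omega_{1}\beta=0 .
\]
Thus $\beta=0$ or $\beta=cv_{0}$.
By~\eqref{eq:lateral}, $\ddot\Omega_{2}$ is then a nonnegative constant multiple of $\Omega_{2}$.
Boundedness on $\R$ again forces $\Omega_{2}$ to be constant.
In either event, $\Pi_{2}$ is constant and~\eqref{eq:lateral} gives $\Omega_{3}=0$.

\smallskip
\noindent\emph{Case B.}
Here $Q=0$.
If $I_{1}<I_{2}$, then $Q$ is positive definite, so $\Pi_{2}=\Omega_{2}=0$, and $\Omega_{3}=0$ by~\eqref{eq:caseB}.
If $I_{1}=I_{2}$, then $\Delta=I_{1}^{2}$ and $Q=(\Pi_{2}-I_{1}\Omega_{2})^{2}$.
Now~\eqref{eq:caseB} shows that $\Omega_{3}=0$ and that $\zeta_{3}$ is a constant multiple of $\Pi_{2}$.
By~\eqref{eq:Pi12}, so is $\dot\Pi_{2}$, and boundedness on $\R$ makes $\Pi_{2}$ constant.

\smallskip
This proves the claim.
Since $\Omega_{3}=v_{3}=0$, we have $\T_{1}=\T_{2}=0$, and~\eqref{eq:uwv} gives $\Gamma=\pm\E_{3}$.
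Then $\dot\Gamma=0$ gives $\Omega_{1}=\Omega_{2}=0$.
Thus $\zeta_{1}=\zeta_{2}=\pi_{3}=0$, so $\pi\cdot\Sigma\pi=\pi\cdot\zeta=0$ and $z=0$.

Finally, suppose that the linearization at $e_{\pm}$ has an eigenvalue on the imaginary axis.
Then it has a nonzero real solution that is constant or periodic.
Along the linearized flow, the form~\eqref{eq:E2} has derivative $q(\zeta)-\N(y,y)\le0$.
Hence $y=0$ and $q(\zeta)=0$ on this solution, and the linearizations of the relations above hold.
In particular $\dot\Pi_{1}=0$, and the second equation of~\eqref{eq:Pi12} holds with $(\Pi_{1},\Omega_{1})$ replaced by $(cv_{0},0)$.
In Case A we obtain~\eqref{eq:lateral} with $\beta=cv_{0}$, whose only bounded solution is zero.
In Case B the previous argument applies unchanged.
So again $\Pi_{2}$ is constant and $\Omega_{3}=0$.
The linear parts of $\T_{1}$ and $\T_{2}$ are $(m_{2}-m_{3})v_{0}v_{3}$ and $-cv_{0}\Omega_{3}$, and both vanish.
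Hence $\Gamma_{1}=\Gamma_{2}=0$, and $(\dot\Gamma_{1},\dot\Gamma_{2})=\pm(-\Omega_{2},\Omega_{1})$ gives $\Omega_{1}=\Omega_{2}=0$.
As before $z=0$, a contradiction.
\end{proof}

\section{Exact Matching for the Heavy Top}\label{app:nogo}
\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
Suppose that such a matching exists, and write $\Lambda\zeta=(L\zeta,T\zeta)$.
For $a\in\R^{3}$, let $\hat a$ be the matrix of $a\times(\,\cdot\,)$.
Since $\G(\chi,0)=(\I\chi,0)$,
\begin{equation}\label{eq:pos}
 \I\chi\cdot L\chi=\ip{\Gc\Lambda\chi}{\Lambda\chi}>0 .
\end{equation}
Condition~\eqref{M1} reads $L^{T}(\nabla\Uc\times\Gamma)=\g\chi\times\Gamma$.
It gives $\ker L\subset\R\chi$, so $L$ is invertible by~\eqref{eq:pos}.
It also gives $\Gamma\cdot L^{-T}\hat\chi\Gamma=0$ for all $\Gamma\in\mathbb{S}^{2}$.
Thus $L^{-T}\hat\chi$ is skew-symmetric with kernel $\R\chi$, and equals $\epsilon\hat\chi$ for some $\epsilon\ne0$.
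Then $\Uc=\epsilon U+\text{const}$, and the minimum at $\chi$ requires $\epsilon<0$.
Multiplying $\lc$ by a positive constant, we may assume $\epsilon=-1$.
Hence $L^{T}=-\mathrm{Id}+j\chi^{T}$ for some vector $j$, and $j\neq0$ by~\eqref{eq:pos}.

Write $\Gc(\Omega,v)=(A\Omega+Bv,\ B^{T}\Omega+Cv)$.
Condition~\eqref{eq:exact} is
\begin{multline}\label{eq:exact-top}
 (A\Omega+Bv)\cdot(\Omega\times L\zeta)+(B^{T}\Omega+Cv)\cdot(\Omega\times T\zeta-L\zeta\times v)\\
 =\zeta\cdot(\I\Omega\times\Omega)-(\Omega\times v)\cdot(\zeta\times\chi).
\end{multline}
The terms quadratic in $v$ give $Cv\times v=0$, so $C=\varrho\,\mathrm{Id}$ with $\varrho>0$.
The terms bilinear in $(\Omega,v)$ give
\[
 [\widehat{L\zeta},B]+\varrho\,\widehat{T\zeta}=\widehat{\zeta\times\chi}.
\]
The symmetric part of this identity shows that $B=\beta\,\mathrm{Id}+\hat h$ for a scalar $\beta$ and a vector $h$.
Its skew part is $L\zeta\times h+\varrho T\zeta=\zeta\times\chi$.
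The $V^{*}$-component of $\Gc\Lambda\zeta=\G\zeta$ is the same equation with the extra term $\beta L\zeta$ on the left, so $\beta=0$.

The terms of~\eqref{eq:exact-top} quadratic in $\Omega$ are now
\begin{equation}\label{eq:OO}
 L\zeta\cdot(A\Omega\times\Omega)+(\Omega\times h)\cdot(\Omega\times T\zeta)=\zeta\cdot(\I\Omega\times\Omega).
\end{equation}
Taking the trace in $\Omega$ gives $h\cdot T\zeta=0$, and therefore $h\cdot(\zeta\times\chi)=0$ for all $\zeta$.
So $h=h_{0}\chi$ and $\varrho T\zeta=(1+h_{0})\zeta\times\chi$.
Define the symmetric matrix
\[
 \tilde{\I}=\I-\varrho^{-1}h_{0}(1+h_{0})\pr .
\]
Then~\eqref{eq:OO} becomes $L^{T}(A\Omega\times\Omega)=\tilde{\I}\Omega\times\Omega$.
The $\fg^{*}$-component of $\Gc\Lambda\zeta=\G\zeta$ gives $AL=\tilde{\I}$, and hence $L^{T}A=\tilde{\I}$.
Substituting $L^{T}=-\mathrm{Id}+j\chi^{T}$, we find
\[
 \bigl(\chi\cdot(A\Omega\times\Omega)\bigr)\,j=(\chi\cdot A\Omega)\;j\times\Omega\qquad\text{for all }\Omega .
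\]
The two sides are orthogonal, so both vanish identically.
Since $A\chi\neq0$, this forces $j=0$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{ACO} A.~Astolfi, D.~Chhabra, and R.~Ortega, Asymptotic stabilization of some equilibria of an underactuated underwater vehicle, \emph{Systems Control Lett.} 45 (2002).
\bibitem{AKW} D.~Auckly, L.~Kapitanski, and W.~White, Control of nonlinear underactuated systems, \emph{Comm. Pure Appl. Math.} 53 (2000).
\bibitem{BB} S.~P. Bhat and D.~S. Bernstein, A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon, \emph{Systems Control Lett.} 39 (2000).
\bibitem{BLM1} A.~M. Bloch, N.~E. Leonard, and J.~E. Marsden, Controlled Lagrangians and the stabilization of mechanical systems I: The first matching theorem, \emph{IEEE Trans. Automat. Control} 45 (2000).
\bibitem{BLM2} A.~M. Bloch, N.~E. Leonard, and J.~E. Marsden, Controlled Lagrangians and the stabilization of Euler--Poincar\'e mechanical systems, \emph{Internat. J. Robust Nonlinear Control} 11 (2001).
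\bibitem{Ch1} D.~E. Chang, The method of controlled Lagrangians: Energy plus force shaping, \emph{SIAM J. Control Optim.} 48 (2010).
\bibitem{Ch2} D.~E. Chang, On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems, \emph{Regul. Chaotic Dyn.} 19 (2014); arXiv:1301.4285.
\bibitem{CBLMW} D.~E. Chang, A.~M. Bloch, N.~E. Leonard, J.~E. Marsden, and C.~A. Woolsey, The equivalence of controlled Lagrangian and controlled Hamiltonian systems, \emph{ESAIM Control Optim. Calc. Var.} 8 (2002).
\bibitem{CMB} N.~A. Chaturvedi, N.~H. McClamroch, and D.~S. Bernstein, Asymptotic smooth stabilization of the inverted 3D pendulum, \emph{IEEE Trans. Automat. Control} 54 (2009).
\bibitem{CO1} C.~Contreras and T.~Ohsawa, Controlled Lagrangians and stabilization of Euler--Poincar\'e mechanical systems with broken symmetry I: Kinetic shaping, \emph{SIAM J. Control Optim.} 60 (2022); arXiv:2003.10584.
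\bibitem{CO2} C.~Contreras and T.~Ohsawa, Controlled Lagrangians and stabilization of Euler--Poincar\'e mechanical systems with broken symmetry II: Potential shaping, \emph{Math. Control Signals Systems} 34 (2022); arXiv:2103.03787.
\bibitem{DOR} A.~Donaire, R.~Ortega, and J.~G. Romero, Simultaneous interconnection and damping assignment passivity-based control of mechanical systems using generalized forces, arXiv:1506.07679.
\bibitem{GO} J.~S. Garcia and T.~Ohsawa, Controlled Lagrangians and stabilization of Euler--Poincar\'e equations with symmetry breaking nonholonomic constraints, arXiv:2303.13086.
\bibitem{GSZ} S.~Grillo, L.~Salomone, and M.~Zuccalli, On the relationship between the energy shaping and the Lyapunov constraint based methods, arXiv:1601.03975.
\bibitem{Ho1} S.~Hochgerner, Symmetry actuated closed-loop Hamiltonian systems, arXiv:1911.02339.
\bibitem{Ho2} S.~Hochgerner, Nonlinear feedback, double bracket dissipation and port control of Lie--Poisson systems, arXiv:2307.09235.
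\bibitem{HMR} D.~D. Holm, J.~E. Marsden, and T.~S. Ratiu, The Euler--Poincar\'e equations and semidirect products with applications to continuum theories, \emph{Adv. Math.} 137 (1998).
\bibitem{Le} N.~E. Leonard, Stability of a bottom-heavy underwater vehicle, \emph{Automatica} 33 (1997).
\bibitem{NBM} A.~Nayak, R.~N. Banavar, and D.~H.~S. Maithripala, Stabilizing a spherical pendulum on a quadrotor, arXiv:2007.06332.
\bibitem{PP} I.~Panageas and G.~Piliouras, Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions, in \emph{Innovations in Theoretical Computer Science}, 2017.
\bibitem{SROS} P.~Santos, J.~Reis, P.~Oliveira, and C.~Silvestre, QuadRocket: An aerial robotic testbed for adaptive thrust-vector control of rocket-like vehicles, arXiv:2607.02474.
\bibitem{Sh} M.~Shub, \emph{Global Stability of Dynamical Systems}, Springer, 1987.
\bibitem{WL} C.~A. Woolsey and N.~E. Leonard, Global asymptotic stabilization of an underwater vehicle using internal rotors, in \emph{Proc. 38th IEEE Conference on Decision and Control}, 1999.
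\end{thebibliography}

\end{document}
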